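# Polynomial-Time Critic Learning of Smooth, Linearly Representable Stabilizing Solutions of Hamilton–Jacobi–Isaacs Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive dynamic programming aims to solve Hamilton–Jacobi equations at a cost set by the size of the critic. This paper proves such a guarantee for constrained robust control, where the Hamiltonian need be neither convex nor concave. We assume that the Hamiltonian has a Lipschitz gradient in the costate, and that the equation has a stabilizing solution whose Hessian is Hölder continuous and known at the origin. We also assume that $N$ known activation functions approximate this one solution to inverse-polynomial accuracy. A deterministic algorithm then computes the solution and its gradient at any state joined to the origin by a known path inside the region of validity. For a fixed Hölder exponent, its cost is polynomial in the state dimension, $N$, the inverse accuracy, and the regularity and stability constants. Its replay buffer never exceeds $N$ times a logarithmic factor. For a positive definite solution, the resulting saturated controller is robustly stabilizing and keeps a safe sublevel set invariant. Two lower bounds complement the result. Sampling states fixed in advance must be exponentially many, and the problem is NP-hard under randomized reductions if the solution has only a Lipschitz gradient.

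## I. Introduction

Adaptive dynamic programming (ADP) replaces the solution of a Hamilton–Jacobi equation by a critic $W^\top\Phi(x)$ with $N$ weights. Li, Liu, Zhou, Buss and Liu [1] use this approach for plants with disturbances, input saturation and state constraints. They train a single critic from a finite replay buffer, without probing noise, and seek principled ways to fill that buffer. Their analysis takes a rank condition as a hypothesis, and their offline buffer is a grid whose size is exponential in the state dimension.

This leaves a basic question. *If a small critic can represent the solution, can it be learned from a small buffer in polynomial time?*

There are two obstacles. Training labels depend on the current critic, so errors may grow at every pass. Also, an infinite-horizon problem has no time index that says which states to learn first. In a zero-sum game even the value gives no such order, since it can increase along saddle-point trajectories.

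### A. Prior and related works

*Robust ADP:* Nonlinear $H_\infty$ control reduces to a Hamilton–Jacobi–Isaacs (HJI) equation [2]. Policy iteration with saturated inputs converges for the Hamilton–Jacobi–Bellman (HJB) and HJI equations when it starts from a stabilizing policy and solves each intermediate equation exactly [3], [4]. Online schemes assume excitation or rank conditions [1], [5]. High-dimensional solvers use polynomial bases [6] or adaptively generated trajectories [7], and patchy methods grow the solution outward from the origin [8]. To our knowledge, none of these works gives a polynomial running time from representability of the solution alone.

*Learning under realizability:* In discrete time, a linear optimal value function does not suffice in general. Exponentially many queries can be necessary [9], and there are computational barriers [10]. Positive results add an action gap [11], [12], representability of the value of every policy [13], or closure under Bellman backups [14]. In continuous time, Mou [15] treats discounted control of uniformly elliptic diffusions. None of these conditions is assumed here.

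*Experience selection:* We use three existing ideas.

- Recording a state only when its leverage score is large, and labeling it by a rollout, is the core-set method of [13].
- The second-order effect of critic errors underlies the Newton interpretation of policy iteration [16]. It is exploited in [17] and, near an accurate pilot estimate, in [18].
- Following a basin boundary by alternating simulation and bisection is called edge tracking in fluid dynamics [19].

### B. Contribution

The new step is to track the edge of the set of states whose entire rollout is supported by the buffer. Stability forces this search to end at an unsupported state that can nevertheless be labeled accurately. We obtain three results.

1. Theorem 1 is a polynomial-time algorithm for a stabilizing solution with a Hölder Hessian, given its Hessian at the origin, a sufficiently accurate linear critic class, and a path to the queried state. It covers HJB and HJI equations. It needs no initial stabilizing policy, excitation, convexity, or contraction of trajectories.
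2. Theorem 2 turns a positive definite HJI solution of this kind into a robust controller that obeys both constraints on a sublevel set. Only finitely many buffer updates occur over infinite time.
3. Theorem 3 shows that adaptive sampling is necessary, and Theorem 4 shows that the second-order regularity assumption cannot be dropped unless $\mathrm{NP}=\mathrm{RP}$.

Section II formulates the problem, Section III gives the algorithm, and Section IV gives the lower bounds. Section V concludes. The theorems are proved in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its operator norm, $\mathbf e_i$ is the $i$-th unit vector, and $t_+=\max\{t,0\}$. Upper bounds count real arithmetic operations, square roots, and evaluations of the given functions.

## II. Problem Formulation

### A. Constrained robust stabilization

As in [1], consider

$$\dot x=f(x)+g(x)u+k(x)d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

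where $f,g,k$ are continuous and can be evaluated. The disturbance is unknown and satisfies $\|d\|\le d_M(x)$.

**Problem 1.** Drive (1) to the origin for every such disturbance, while keeping $|u_j|\le\beta$ and keeping $x$ in a given safe set $\mathbb X$.

### B. Transformation to a Hamilton–Jacobi equation

Let $\mathcal L(x)$ be a state penalty, which may contain barrier terms. For $R=\operatorname{diag}(R_j)\succ0$, use the input penalty of [1], [3],

$$\mathcal W(u)=\sum_j2\beta R_j\int_0^{u_j}\tanh^{-1}(s/\beta)\,ds .$$

The minimum of $\mathcal W(u)+p^\top g u$ is $-\psi(x,p)$ and is attained at $u(x,p)$, where

$$\psi=\sum_j2\beta^2R_j\ln\cosh\frac{(g^\top p)_j}{2\beta R_j},\qquad u(x,p)=-\beta\tanh\Big(\frac{R^{-1}g^\top p}{2\beta}\Big). \tag{2}$$

For $\rho>0$, the game with running cost $\mathcal L+\mathcal W+\rho(d_M^2-\|d\|^2)$ has Hamiltonian

$$H(x,p)=\mathcal L+\rho d_M^2+p^\top f-\psi+\frac{\|k^\top p\|^2}{4\rho}. \tag{3}$$

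The auxiliary optimal control problem of [1], with state cost $\ell$ and pseudo-control matrix $h$, has instead

$$H(x,p)=\ell+p^\top f-\psi-\frac{\|h^\top p\|^2}{4\rho}. \tag{4}$$

We treat any $H$ that is differentiable in $p$, and write

$$F(x,p)=\nabla_pH(x,p),\qquad r(x,p)=H(x,p)-p^\top F(x,p).$$

For (3) and (4), these are the velocity and running cost when all inputs are chosen according to the costate $p$. Fix a known constant $K\ge10$.

**Assumption 1 (stabilizing solution).** There are a compact set $\Omega\subset\mathbb X$, contained in the unit ball and having $0$ in its interior, and a $C^1$ function $V$ with $V(0)=0$, $\nabla V(0)=0$ and

$$H(x,\nabla V(x))=0\quad\text{on }\Omega .$$

The field $F^*(x)=F(x,\nabla V(x))$ vanishes at $0$, and the following hold.

(a) The maps $\nabla V$ and $F^*$ are $K$-Lipschitz on $\Omega$. For each $x\in\Omega$, the map $F(x,\cdot)$ is $K$-Lipschitz.

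(b) There is a function $U$, of class $C^1$ away from $0$, that equals a constant $c\ge1/K$ on $\partial\Omega$. It satisfies $U(0)=0$ and, on $\Omega\setminus\{0\}$,

$$\|x\|/K\le U\le K\|x\|,\qquad \|\nabla U\|\le K,\qquad \nabla U^\top F^*\le-\|x\|/K .$$

Part (b) is the usual Lyapunov description of exponential stability, written for the square root of the Lyapunov function. The algorithm does not know $U$, $c$ or $\Omega$.

**Remark 1.** For (4), $\nabla V^\top F^*=-r\le-\ell$. Suppose that $\|x\|^2/K\le V\le K\|x\|^2$, $\ell\ge\|x\|^2/K$, and $\Omega$ is a sublevel set of $V$. Then $U=\sqrt V$ satisfies the displayed inequalities with $K$ replaced by $2K^{3/2}$. For games, $U$ may be unrelated to $V$.

Put $\Omega_s=\{x\in\Omega:U(x)\le c-s/K\}$. Along a segment that leaves $\Omega$, the function $U$ must first rise to $c$, and its slope is at most $K$. Hence

$$x\in\Omega_{1/2},\quad \|x'-x\|\le 1/(2K^2)\quad\Longrightarrow\quad x'\in\Omega. \tag{5}$$

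**Assumption 2 (critic).** A map $\Phi$ into $\mathbb R^N$ and a bound $B\ge1$ are known. For some $W^*$ with $\|W^*\|\le B$,

$$\|\Phi\|\le B,\qquad |V-W^{*\top}\Phi|\le\eta\quad\text{on }\Omega.$$

**Assumption 3 (second-order regularity).** $V$ is $C^2$ and $\Pi=\nabla^2V(0)$ is known. For a known $\alpha\in(0,1]$,

$$\|\nabla^2V(x)-\nabla^2V(x')\|\le K\|x-x'\|^\alpha\quad\text{on }\Omega.$$

If the data in (3) are smooth at the origin, $\Pi$ is obtained by linear design. Write $f=A_0x+o(\|x\|)$ and $\mathcal L+\rho d_M^2=x^\top Q_0x+o(\|x\|^2)$. Then $X=\Pi/2$ is the stabilizing solution of the Riccati equation

$$A_0^\top X+XA_0+Q_0-X\big(g(0)R^{-1}g(0)^\top-\rho^{-1}k(0)k(0)^\top\big)X=0 .$$

**Problem 2.** Fix $\varepsilon\in(0,1)$. A *query* consists of a state $x$ and a path in $\Omega_1$ from $0$ to $x$, parametrized by arc length and of length at most $D$. Answer an arbitrary sequence of queries with estimates satisfying

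$$|\hat V(x)-V(x)|\le\varepsilon\|x\|^2,\qquad \|\hat p(x)-\nabla V(x)\|\le\varepsilon\|x\| . \tag{6}$$

The path need not be a trajectory of the plant. On a convex operating region in $\Omega_1$ that contains $0$, straight segments suffice.

## III. Approximate Solutions to the Hamilton–Jacobi Equation

### A. Value function approximation

All parameters are determined by one number $\kappa$:

$$\delta=\kappa^{4/\alpha},\quad a=\frac\delta\kappa,\quad \tau=\kappa\delta^2,\quad J=\Big\lceil\frac{K^3\delta}{\tau}\Big\rceil,\quad P=\Big\lceil4N\log_2\frac{B^2}{\tau}\Big\rceil .$$

Take $\kappa$ to be the largest power of $1/2$ such that

$$\kappa\le\min\{\varepsilon,1/4\},\qquad K^{38}nP\kappa\ln(1/\delta)\le1 . \tag{7}$$

For fixed $\alpha$, the numbers $1/\kappa$, $1/\delta$ and $1/\tau$ are polynomially bounded in $n,N,K,\log B,1/\varepsilon$. Set $E=2\sqrt{nP}\,K^{17}\kappa\delta$. From (7),

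$$\kappa\le K^{-38},\quad a^\alpha\le\kappa^3,\quad a^{2+\alpha}\le\tau,\quad K^3E^2\ln(1/\delta)\le\tau,\quad E\le\delta . \tag{8}$$

The buffer is a list of pairs $(w_l,\Theta_l)$, initially empty. With $\lambda=\tau^2/B^2$, the critic weights are

$$\Lambda=\lambda I+\sum_l\Phi(w_l)\Phi(w_l)^\top,\qquad \hat W=\Lambda^{-1}\sum_l\Phi(w_l)\Theta_l . \tag{9}$$

**Definition 1.** A point $x$ is *covered* if $\Phi(x)^\top\Lambda^{-1}\Phi(x)\le1$. Its *stencil* consists of $x$ and the points $x\pm\delta\mathbf e_i$. It is *resolved* in either of two cases.

1. $\|x\|\le K^3a$. Then $\hat V(x)=\frac12x^\top\Pi x$ and $\hat p(x)=\Pi x$.
2. $\|x\|>K^3a$ and its whole stencil is covered. Then $\hat V(x)=\hat W^\top\Phi(x)$ and
$$\hat p_i(x)=\hat W^\top\big(\Phi(x+\delta\mathbf e_i)-\Phi(x-\delta\mathbf e_i)\big)/(2\delta).$$

**Definition 2.** The buffer is *sound* if every $w_l$ lies in $\Omega$, was uncovered when appended, and satisfies $|\Theta_l-V(w_l)|\le6K^{16}\tau$.

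For the rest of this section, Assumptions 1–3 hold and $\eta\le\tau$.

**Lemma 1.** A sound buffer has at most $P$ entries. At every resolved $x\in\Omega_{1/2}$ it gives

$$\|\hat p(x)-\nabla V(x)\|\le\min\{E,\kappa\|x\|\},\qquad|\hat V(x)-V(x)|\le\kappa\|x\|^2 .$$

*Proof.* Appending an uncovered point more than doubles $\det\Lambda$. Suppose there are $tN$ entries, and put $G=B^4/\tau^2\ge16$. Bounding the determinant by the trace gives $2^t\le1+tG$. The convex function $2^t-1-tG$ vanishes at $0$ and is positive at $2\log_2G$. Thus $tN<2N\log_2G\le P$.

Stack the rows $\Phi(w_l)^\top$ above $\sqrt\lambda I$ to form $Z$. Stack the numbers $\Theta_l-W^{*\top}\Phi(w_l)$ above $-\sqrt\lambda W^*$ to form $\xi$. Then $\Lambda=Z^\top Z$ and $\hat W-W^*=\Lambda^{-1}Z^\top\xi$. Since $Z\Lambda^{-1}Z^\top$ is an orthogonal projection,

$$\|\Lambda^{1/2}(\hat W-W^*)\|\le\|\xi\|\le7\sqrt P K^{16}\tau+\tau .$$

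By Cauchy–Schwarz and $\eta\le\tau$, every covered point of $\Omega$ satisfies $|\hat W^\top\Phi-V|\le\sqrt PK^{17}\tau$.

In case 2 of Definition 1, the stencil lies in $\Omega$ by (5). A central difference of $V$ has error at most $K\delta^{1+\alpha}=K\kappa^4\delta$. Therefore

$$\|\hat p-\nabla V\|\le\sqrt n\big(\sqrt PK^{17}\kappa\delta+K\kappa^4\delta\big)\le E\le\delta\le\kappa\|x\|.$$

The value error is at most $E\delta\le\kappa\|x\|^2$.

In case 1, the segment $[0,x]$ lies in $\Omega$ by (5). Taylor's formula bounds the two errors by $K\|x\|^{1+\alpha}$ and $K\|x\|^{2+\alpha}$. By (8), $K\|x\|^\alpha\le K^4\kappa^3\le\kappa$ and $K\|x\|^{1+\alpha}\le K^7\kappa^2\delta\le E$. ∎

### B. Rollout labels

A *step* from $x\ne0$ with costate $q$ has endpoint and cost

$$x^+=x+\frac{\tau}{\|x\|}F(x,q),\qquad C(x,q)=\frac{\tau}{\|x\|}r(x,q).$$

The costate error enters the value balance only at second order.

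**Lemma 2.** Let $x\in\Omega_{1/2}$, $\|x\|>a$ and $e:=\|q-\nabla V(x)\|\le\|x\|/K^4$. Then $x^+\in\Omega_{1/2}$, and

$$\|x^+-x\|\le2K\tau,\qquad U(x^+)\le U(x)-\frac\tau{2K}, \tag{10}$$

$$|V(x)-V(x^+)-C(x,q)|\le\frac{K\tau e^2}{2\|x\|}+2K^3\tau^2 . \tag{11}$$

*Proof.* We have $\|F(x,q)\|\le K\|x\|+Ke\le2K\|x\|$. This bounds the step length, and $[x,x^+]\subset\Omega\setminus\{0\}$ by (5). For $z$ on this segment, $\|F(x,q)-F^*(z)\|\le Ke+2K^2\tau$. Since $\tau/a=\kappa^2\delta$,

$$\nabla U(z)^\top F(x,q)\le-\frac{\|x\|-2K\tau}{K}+K^2e+2K^3\tau\le-\frac{\|x\|}{2K}.$$

Integration proves (10).

Put $p=\nabla V(x)$. Then $H(x,p)=0$ and

$$r(x,q)+p^\top F(x,q)=H(x,q)+(p-q)^\top\nabla_pH(x,q).$$

By Assumption 1(a), this quantity has absolute value at most $Ke^2/2$. Also $|V(x^+)-V(x)-p^\top(x^+-x)|\le\frac K2(2K\tau)^2$. These two bounds give (11). ∎

**Definition 3.** Hold the buffer fixed. The *rollout* from $x_0$ proceeds as follows. At $x_j$ it succeeds if $\|x_j\|\le a$, fails if $x_j$ is unresolved, and otherwise takes a step with costate $\hat p(x_j)$. The point $x_0$ is *good* if the rollout succeeds and *bad* if it fails. For a success at index $T$, the *return* is

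$$\mathcal R(x_0)=\sum_{j<T}C(x_j,\hat p(x_j))+\tfrac12x_T^\top\Pi x_T .$$

Every point of a successful rollout is good, and every point of a failed rollout is bad.

**Lemma 3.** Let the buffer be sound and $x_0\in\Omega_{1/2}$. The rollout stays in $\Omega_{1/2}$ and ends within $2K^2/\tau$ steps. If $\|x_0\|\le Ka$, then $x_0$ is good. Every good $x_0$ satisfies $|\mathcal R(x_0)-V(x_0)|\le5K^5\tau$.

*Proof.* By Lemma 1, Lemma 2 applies at every step. The first claim follows from (10) and $0\le U\le K$. Since $U$ decreases, $\|x_j\|\le K^2\|x_0\|$. Thus every $x_j$ is resolved when $\|x_0\|\le Ka$.

Consider a success with $T\ge1$, and write $U_j=U(x_j)$. The last step has length at most $2K\tau$, so $U_T\ge a/(2K)$. By (10),

$$\sum_{j<T}\frac\tau{\|x_j\|}\le2K^2\sum_{j<T}\frac{U_j-U_{j+1}}{U_j}\le2K^2\ln\frac{U_0}{U_T}\le2K^2\ln\frac1\delta .$$

Sum (11) and add the Taylor error at $x_T$. By (8), the total is at most

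$$K^3E^2\ln(1/\delta)+4K^5\tau+Ka^{2+\alpha}\le5K^5\tau .$$

If $T=0$, only the Taylor error occurs. ∎

### C. Experience replay by edge tracking

Lemma 3 labels good points, but the buffer needs labels at uncovered points. An uncovered point near a good point can borrow that point's costate for a short time. If this brings it to a good point, it receives a label. Otherwise we obtain another nearby pair of good and bad points, lower on the unknown function $U$.

**Algorithm 1 (answering a query).**

1. If $x$ is resolved, return $\hat V(x)$ and $\hat p(x)$.
2. Otherwise $0$ is good and $x$ is bad. Bisect the path, always keeping one good and one bad endpoint, until the arc has length at most $\delta$. Call the endpoints $y$ (good) and $z$ (bad).
3. Run Algorithm 2 on $(y,z)$. Append its output to the buffer, update (9), and go to line 1.

**Algorithm 2 (finding one buffer entry).** Let $y_j$ and $z_j$ denote the rollouts from the current $y$ and $z$.

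1. If $z_0,\dots,z_{J-1}$ are all resolved, set $(y',z')=(y_J,z_J)$ and go to line 4.
2. Otherwise let $z_j$, $j<J$, be the first unresolved point, and pick an uncovered point $w$ of its stencil. From $w$, take $J$ steps with the fixed costate $\hat p(y)$. Let $z'$ be the endpoint and $C_w$ the total cost.
3. If $z'$ is good, output $(w,\,C_w+\mathcal R(z'))$ and stop. Otherwise set $y'=y_{j+J}$.
4. Bisect $[y',z']$ twice, keeping one good and one bad endpoint. Call them $y$ and $z$, and go to line 1.

**Theorem 1.** Let Assumptions 1–3 hold, choose the parameters by (7), and suppose $\eta\le\tau$. Then Algorithm 1 solves Problem 2. Over the entire query sequence, however long:

(i) the buffer stays sound and has at most $P=O(N\log(B/\tau))$ entries;

(ii) $F$, $r$ and $\Phi$ are evaluated only at states in $\Omega\subset\mathbb X$;

(iii) the total number of simulated steps is
$$O\big(PK^2\tau^{-1}(\delta^{-1}+\log(2+D))\big).$$

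Each step, and each execution of line 1 of Algorithm 1, uses at most one evaluation of $(F,r)$, $O(n)$ evaluations of $\Phi$, and $O(n^2+nN^2)$ operations. For fixed $\alpha$, the total learning cost and the additional cost per query are thus polynomial in $n,N,K,\log B,1/\varepsilon,\log(2+D)$.

*Proof.* See Appendix A. ∎

**Remark 2.** Assumption 1 permits nearby trajectories to separate by a factor exponential in $K$ before they converge. The proof compares trajectories only over $2J$ steps, so this factor never appears.

**Remark 3.** A rank condition is needed only to recover the weights themselves. Suppose the feature matrix of $M$ queried states has full column rank and least singular value $s$. By (6), least squares on the returned values recovers $W^*$ within $2\varepsilon\sqrt M/s$.

**Remark 4.** For $\alpha=1$ and fixed $K,B,\varepsilon$, the tolerance $\tau$ is of order $(nN)^{-9}$ up to logarithms. For a fixed plant with $V\in C^\infty$, a large enough Chebyshev basis meets this tolerance, since its error decays faster than every power of $N$. The theorem does not assert that a *small* adequate basis always exists.

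### D. Robust stability and constraint satisfaction

Let $t_0=0$ and $x(0)\neq0$. At time $t_j$, query $x(t_j)$. As the path, use an initial path to $x(0)$ followed by the polygon through the sampled states. Apply

$$u(t)=u\big(x(t),\hat p(x(t_j))\big) \tag{12}$$

until the first time $t_{j+1}$ at which $\|x(t)-x(t_j)\|=\varepsilon\|x(t_j)\|$. Computation delays are not modeled: each query is answered before its input is applied.

**Theorem 2.** Let the hypotheses of Theorem 1 hold for the Hamiltonian (3), with $\varepsilon\le1/(2K^2)$. Suppose that on $\Omega$

$$\frac{\|x\|^2}K\le V\le K\|x\|^2,\quad \mathcal L\ge\frac{\|x\|^2}K,\quad\|gR^{-1}g^\top\|\le2K,\quad\|f\|+\|k\|d_M\le K\|x\| .$$

Suppose also that $\mathbb S=\{x\in\Omega:V(x)\le V(x(0))\}$ lies in $\Omega_2$, and that a path of length $D_0$ in $\Omega_1$ from $0$ to $x(0)$ is known. Then, for every measurable disturbance with $\|d\|\le d_M(x)$, the closed loop (1), (12) satisfies

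$$|u_j(t)|<\beta,\qquad x(t)\in\mathbb S\subset\mathbb X,\qquad\|x(t)\|\le Ke^{-t/(4K^2)}\|x(0)\|,$$

$$\int_0^\infty\big(\mathcal L(x)+\mathcal W(u)\big)\,dt\le\frac{V(x(0))}{1-2K^4\varepsilon^2}.$$

Sampling instants are at least $\varepsilon/(4K^2)$ apart, and at most $P$ of them require any simulation. The bounds of Theorem 1 hold with $D=D_0+8K^5$.

*Proof.* See Appendix B. ∎

## IV. Examples and Lower Bounds

### A. Example 1: Sampling states fixed in advance

The offline buffer of [1] samples the model on a preselected grid. The next result shows that no better preselected set avoids exponential size. Zanette [20] proved a related separation for discounted Markov decision processes.

**Theorem 3.** For each $n\ge2$ there is a family of plants with $g=R=I$, $\beta=1$, $k=0$, $d_M=0$ and $\mathcal L=\|x\|^2$, differing only in $f$, with the following properties.

(i) Assumptions 1–3 hold with $\alpha=1$, $\eta=0$, $N=n+1$, absolute constants $K,B$, and common $\Phi,\Pi$. The set $\Omega_1$ contains the ball of radius $1/2$.

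(ii) For every set of fewer than $\frac12e^{n/8}$ states in the unit ball, two plants of the family agree at all those states, while their value gradients differ by at least $\|x\|/6$ whenever $\|x\|=1/2$.

*Proof.* See Appendix C. ∎

Such a sample cannot guarantee (6) with $\varepsilon<1/12$, whatever is done with the data. Algorithm 1 achieves this accuracy with polynomially many evaluations.

### B. Example 2: Solutions with only a Lipschitz gradient

Here the model is given explicitly, so the obstacle is computational. As in [10], the reduction starts from unique satisfiability.

**Theorem 4.** There is a family of Hamiltonians of the form (4), with $g=0$, that satisfies Assumptions 1 and 2 with $\eta=0$, $N=n$ and $K,B\le\operatorname{poly}(n)$. The functions $F,r,\Phi$ are computable in polynomial time from the description of the instance. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves Problem 2 on this family, even for one query with a straight path and $\varepsilon=1/2$.

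*Proof.* See Appendix D. ∎

In this family, $V$ is piecewise quadratic and has no Hessian at the origin. The matrix $h$ is bounded, but it is continuous only away from the origin.

## V. Conclusion

A smooth stabilizing solution that a linear critic represents accurately can be learned in polynomial time, starting from its Riccati approximation and a path to the queried state. This holds for zero-sum games as well as optimal control, with a buffer nearly linear in the critic size. The buffer must be chosen adaptively, and a Lipschitz gradient alone does not suffice unless $\mathrm{NP}=\mathrm{RP}$. The exponents are large and have not been optimized, so the stated parameters are not intended for implementation. Value functions with gradient discontinuities are outside the theorem.

## Appendix A: Proof of Theorem 1

Fix a sound buffer. Consider one pass through Algorithm 2 that starts with a good $y\in\Omega_1$ and a bad $z$ satisfying $\|y-z\|\le\delta$. Note that $K^3\delta\le J\tau\le2K^3\delta$.

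*(i) The pass is well defined.* Let $\mathcal B$ be the closed ball of radius $K^5\delta$ about $y$. By (5), (8) and $\|\nabla U\|\le K$, we have $\mathcal B\subset\Omega_{1/2}$. Lemma 3 gives $\|z\|>Ka$. Since $(K^5+1)\delta\le a$, every $x\in\mathcal B$ has $\|x\|>a$.

The good point $y$ is resolved. For $x\in\mathcal B$, the borrowed costate satisfies

$$\|\hat p(y)-\nabla V(x)\|\le E+K^6\delta\le2K^6\delta\le a/K^4 . \tag{13}$$

The same bound holds for $\hat p(x)$ when $x$ is resolved. So Lemma 2 applies to both kinds of step taken from $\mathcal B$.

The sequences leading to $y'$ and $z'$ have at most $2J$ steps. The second also contains at most one jump, from $z_j$ to $w$, of length at most $\delta$. By induction, their distance from $y$ is at most

$$2\delta+4KJ\tau\le2\delta+8K^4\delta\le K^5\delta .$$

They therefore stay in $\mathcal B$. In particular, the rollout from $y$ cannot succeed within $2J$ steps. It never fails, so $y'$ exists and is good. Whenever line 4 is reached, $z'$ is bad.

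*(ii) An output preserves soundness.* Apply (11) and (13) to the $J$ steps from $w$:

$$|V(w)-V(z')-C_w|\le J\tau\Big(\frac{2K^{13}\delta^2}{a}+2K^3\tau\Big)\le4K^{16}\tau+4K^6\delta\tau\le5K^{16}\tau .$$

Here we used $\delta^3/a=\tau$. If $z'$ is good, Lemma 3 gives

$$|C_w+\mathcal R(z')-V(w)|\le5K^{16}\tau+5K^5\tau\le6K^{16}\tau .$$

The point $w$ lies in $\Omega$ and is uncovered. The enlarged buffer is thus sound, with the same label bound as before.

*(iii) A pass without output lowers $U$.* For each step in (i), taken from $x\in\mathcal B$ with costate $q$, Assumption 1(a) and (13) give

$$\Big\|\frac{F(x,q)}{\|x\|}-\frac{F^*(y)}{\|y\|}\Big\|\le\frac{K\|q-\nabla V(x)\|+2K\|x-y\|}{\|x\|}\le3K^7\kappa .$$

The sequences leading to $y'$ and $z'$ have equally many steps. Counting their initial separation and the possible jump,

$$\|y'-z'\|\le2\delta+2J\tau\cdot6K^7\kappa\le2\delta+24K^{10}\kappa\delta\le3\delta .$$

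Two bisections therefore restore a separation of at most $\delta$. The point $y'$ is at least $J$ steps along the rollout from $y$, so (10) gives

$$U(y')\le U(y)-K^2\delta/2\le U(y)-5K\delta .$$

The new good point lies on $[y',z']\subset\mathcal B$. Hence

$$U(y_{\rm new})\le U(y')+3K\delta\le U(y)-2K\delta .$$

In particular $y_{\rm new}\in\Omega_1$, and the next pass satisfies the same hypotheses.

*(iv) Counting.* Since $0\le U\le K$, Algorithm 2 produces an output within $1/\delta$ passes. By Lemma 3, each pass uses $O(K^2/\tau)$ steps. The preceding bisection of the path uses $O(\log(2+D/\delta))$ rollouts.

The empty buffer is sound, so by (ii) every later buffer is sound. By Lemma 1, at most $P$ entries are appended over all queries. Each query therefore ends with $x$ resolved, and Lemma 1 gives (6). Multiplying the counts gives claim (iii) of the theorem. Each update of (9) is a rank-one update costing $O(N^2)$ operations. All steps start in $\Omega_{1/2}$, and all stencils lie in $\Omega$ by (5). ∎

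## Appendix B: Proof of Theorem 2

Suppose inductively that $x(t_j)\in\mathbb S$ and that the path to it lies in $\Omega_1$. By (5), the ball of radius $\varepsilon\|x(t_j)\|$ about $x(t_j)$ lies in $\Omega_1$. It contains the next piece of trajectory and the next edge of the polygon.

On $[t_j,t_{j+1}]$, put $p=\nabla V(x(t))$ and $q=\hat p(x(t_j))$. By (6),

$$\|p-q\|\le(K+1)\varepsilon\|x(t_j)\|\le2K\varepsilon\|x(t)\| .$$

The gradient $\nabla_p\psi(x,\cdot)=-g\,u(x,\cdot)$ is $K$-Lipschitz, because $\|gR^{-1}g^\top\|\le2K$. Thus the input $u=u(x,q)$ satisfies

$$\mathcal W(u)+p^\top gu=-\psi(x,q)-(p-q)^\top\nabla_p\psi(x,q)\le-\psi(x,p)+\tfrac K2\|p-q\|^2 .$$

Also $p^\top kd\le\|k^\top p\|^2/(4\rho)+\rho\|d\|^2$. Using $H(x,p)=0$ and $\|x\|^2\le K\mathcal L$, we obtain the dissipation inequality

$$\dot V\le-(1-2K^4\varepsilon^2)\mathcal L-\mathcal W(u)+\rho\big(\|d\|^2-d_M^2\big). \tag{14}$$

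Since $2K^4\varepsilon^2\le1/2$, it follows that $\dot V\le-V/(2K^2)$. The state stays in $\mathbb S$, which closes the induction.

Next, $\|gu\|\le K\|q\|$, so $\|\dot x\|\le2K^2\|x\|$. Therefore $t_{j+1}-t_j\ge\varepsilon/(4K^2)$, and the solution is defined for all time. The decay of $V$ gives the stated decay of $\|x\|$. The trajectory, and hence the polygon, has length at most $2K^2\cdot K\cdot4K^2=8K^5$.

Integrating (14) gives the cost bound, and (2) gives the input bound. A query that requires simulation appends at least one entry, so there are at most $P$ such queries. ∎

## Appendix C: Proof of Theorem 3

Work in the unit ball. For a unit vector $\theta$, let

$$\zeta=\tfrac16\|x\|^2\theta^\top x,\qquad V_\theta=\|x\|^2+\zeta,\qquad \Phi=\|x\|^2(1,\,x^\top/6)^\top .$$

Then $W^*=(1,\theta^\top)^\top$, $\Pi=2I$, and

$$\|x\|^2/6\le\|\nabla\zeta\|\le\|x\|^2/2 . \tag{15}$$

Put $b_\theta=\psi(x,\nabla V_\theta)-\|x\|^2$. The Hamilton–Jacobi equation for $V_\theta$ reads $\nabla V_\theta^\top f=b_\theta$.

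For $x\neq0$, let $t=\theta^\top x/\|x\|$ and $\theta_\perp=\theta-tx/\|x\|$. Where $|t|\le3/4$, define

$$f^0=\mu_1x+\mu_2\theta_\perp,\qquad\mu_1=\frac{b_\theta+b_{-\theta}}{4\|x\|^2},\qquad\mu_2=\frac{3(b_\theta-b_{-\theta})-18\mu_1\zeta}{\|x\|^2(1-t^2)} .$$

We have $x^\top\nabla\zeta=3\zeta$ and $\theta_\perp^\top\nabla\zeta=\|x\|^2(1-t^2)/6$. Hence $\nabla V_\theta^\top f^0=b_\theta$. Replacing $\theta$ by $-\theta$ leaves $f^0$ unchanged.

Choose a smooth even function $\chi$ that equals $0$ for $|t|\le1/2$ and $1$ for $|t|\ge3/4$. Set $f_\theta(0)=0$ and

$$f_\theta=(1-\chi(t))f^0+\chi(t)\,\frac{b_\theta\nabla V_\theta}{\|\nabla V_\theta\|^2}.$$

Then $V_\theta$ solves the equation for $f_\theta$.

The Hessian of $\psi$ in $p$ has norm at most $1/2$. Consequently, with constants independent of $n$,

$$b_\theta=O(\|x\|^2),\quad\nabla b_\theta=O(\|x\|),\quad b_\theta-b_{-\theta}=O(\|x\|^3),\quad\nabla(b_\theta-b_{-\theta})=O(\|x\|^2).$$

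Also $\|\nabla V_\theta\|\ge\frac32\|x\|$. These bounds give $f_\theta=O(\|x\|)$ and a bounded Jacobian. So $f_\theta$ and $F^*$ have absolute Lipschitz constants. Take $\Omega=\{\|x\|\le1:V_\theta\le1/2\}$ and $U=\sqrt{V_\theta}$. Remark 1 applies, and $U<0.53<c-1/K$ on the ball of radius $1/2$. This proves (i).

Draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^n$. At any fixed nonzero state, Hoeffding's inequality gives $\Pr(|t|>1/2)\le2e^{-n/8}$. For fewer than $\frac12e^{n/8}$ states, some $\theta$ thus has $|t|\le1/2$ at all the nonzero ones. Then $f_\theta=f_{-\theta}$ on the whole sample. By (15), $\|\nabla V_\theta-\nabla V_{-\theta}\|\ge\|x\|^2/3$, which proves (ii). ∎

## Appendix D: Proof of Theorem 4

We use the theorem of Valiant and Vazirani [21]: if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$.

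*(i) Encoding.* Write such a formula with AND and NOT gates, and represent truth values by $\pm1$. Impose the following equations.

- For a NOT gate with input $i$ and output $l$: $\theta_i+\theta_l=0$.
- For an AND gate with inputs $i,j$ and output $l$: $\theta_i+\theta_j-2\theta_l-\theta_{l'}=1$, with a fresh variable $\theta_{l'}$. This determines both $\theta_l$ and $\theta_{l'}$.
- For the output wire $l$: $\theta_l=1$.

We obtain an integer system $A\theta=b$ with a unique solution $\theta\in\{\pm1\}^\nu$. It has at most $\nu$ rows, each of $\ell_1$-norm at most $5$.

*(ii) The value function.* Let $x=(s,z)\in\mathbb R\times\mathbb R^\nu$ and $M=24\nu$. Define the $C^1$ piecewise quadratic function

$$\varphi(s,t)=\begin{cases}t^2/2,&|t|\le|s|,\\ |st|-s^2/2,&|s|\le|t|\le M|s|,\\ t^2/(2M)+(M-1)s^2/2,&|t|\ge M|s|.\end{cases}$$

For a sign vector $\sigma$, put

$$V_0=\nu s^2+\sum_i\varphi(s,z_i),\qquad V_\sigma=V_0-s\,\sigma^\top z .$$

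The solution will be $V=V_\theta$. It lies in the span of the $\nu+1$ functions $V_0,sz_1,\dots,sz_\nu$, and its gradient has a polynomial Lipschitz constant. Checking the three cases gives

$$\varphi(s,t)-|st|+s^2/2\ge(|t|-M|s|)_+^2/(2M).$$

Therefore

$$V\ge\frac\nu2s^2+\frac1{2M}\sum_i(|z_i|-M|s|)_+^2\ge\frac{\|x\|^2}{6M^2}. \tag{16}$$

*(iii) The Hamiltonian.* For $x\ne0$, define

$$\pi=\nabla_zV_0,\qquad\gamma_i=\frac{(|s|-|\pi_i|)_+}{\|x\|},\qquad\varrho=A\pi-sb,\qquad\Delta=z^\top\pi-s\,\partial_sV_0 .$$

Let $\sigma_i=\operatorname{sgn}(sz_i)$, with $\operatorname{sgn}0=1$. Set $\omega=|s|\min_i|\pi_i|/\|x\|^2$ if $A\sigma=b$, and $\omega=0$ otherwise. For $p=(p_0,\bar p)$, put $H(0,p)=0$ and

$$\begin{aligned}H(x,p)={}&\sum_i\gamma_i^2\big(s^2-(\pi_i-\bar p_i)^2\big)+\varrho^\top(\varrho-A\bar p)\\&+\frac{\Delta}{\|x\|^2}\big(\Delta-z^\top\bar p+sp_0\big)+\omega\,\nabla V_\sigma^\top(\nabla V_\sigma-p).\end{aligned} \tag{17}$$

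Here $\nabla V_\sigma$ is taken with $\sigma$ held fixed. All coefficients are computable without knowing $\theta$. The Hamiltonian has the form (4) with $g=0$, $\rho=1$, $h=2\operatorname{diag}(0,\gamma_1,\dots,\gamma_\nu)$, and

$$\ell=\sum_i\gamma_i^2(s^2-\pi_i^2)+\|\varrho\|^2+\frac{\Delta^2}{\|x\|^2}+\omega\|\nabla V_\sigma\|^2 . \tag{18}$$

At $p=\nabla V$, we have $\bar p=\pi-s\theta$ and $p_0=\partial_sV_0-\theta^\top z$. The first term of (17) vanishes because $\theta_i^2=1$, and the second because $A\theta=b$. The third vanishes by substitution. The fourth vanishes because $\omega\neq0$ forces $\sigma=\theta$, by uniqueness. Thus $H(x,\nabla V)=0$.

*(iv) Positivity of the state cost.* All four terms of (18) are nonnegative. We show that one of them is always at least $\|x\|^2/\operatorname{poly}(\nu)$. Put $S=\max_i|\pi_i|$, and note that $|z_i|\le M|\pi_i|$.

Suppose first that $S\ge1.1|s|$. Then $\|x\|\le2M\sqrt\nu\,S$. Euler's identity for $V_0$ gives

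$$\Delta=2\sum_i\big(z_i\pi_i-\varphi(s,z_i)\big)-2\nu s^2 .$$

Every summand is nonnegative. An index with $|\pi_i|=S$ lies in the third case of $\varphi$, so its summand is at least $M(S^2-s^2)/2\ge MS^2/12$. Hence $\Delta\ge2\nu S^2$, and the third term of (18) suffices.

Now suppose $S<1.1|s|$. Then $\|x\|\le2M\sqrt\nu\,|s|$, and there are three cases.

- Some $|\pi_i|\le0.9|s|$. The first term is then at least $10^{-3}s^4/\|x\|^2$.
- All $|\pi_i|>0.9|s|$ and $A\sigma\ne b$. Each entry of $\pi/s-\sigma$ has absolute value at most $0.1$, while some entry of $A\sigma-b$ has absolute value at least $1$. So $\|\varrho\|\ge|s|/2$.
- All $|\pi_i|>0.9|s|$ and $A\sigma=b$. Then $\sigma=\theta$ and $\omega\ge0.9s^2/\|x\|^2$. By Euler's identity and (16), $\|\nabla V\|\ge2V/\|x\|\ge\|x\|/(3M^2)$.

*(v) The assumptions and the reduction.* The map $F(x,\cdot)$ is $2$-Lipschitz. The field $F^*$ is positively homogeneous of degree one. On $1/2\le\|x\|\le2$, it is a sum of polynomially many products, each of a bounded number of factors with polynomial bounds and Lipschitz constants. For the last term of (17), this holds because $\omega\nabla V_\sigma=\omega\nabla V$ and $\omega$ vanishes on the coordinate hyperplanes. So $F^*$ has a polynomial Lipschitz constant.

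Take $\Omega=\{V\le1/(6M^2)\}$ and $U=\sqrt V$. By (16), part (iv) and Remark 1, Assumptions 1 and 2 hold with polynomial $K$ and $B$.

Query $x=(s_0,0)$ with $s_0=1/(6M\nu)$. For $K\ge6M$, the segment from the origin lies in $\Omega_1$. At this point $\nabla_zV=-s_0\theta$. An estimate with error at most $s_0/2$ reveals every sign of $\theta$, and hence the satisfying assignment. ∎
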